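\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\B}{\bm{B}}
\newcommand{\Smat}{\bm{S}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The price of continuity in optimal low rank thin plate spline smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated Demmler-Reinsch basis (TDRB) of Bach (2026) gives a best rank $k$ approximation of the thin plate spline smoother on every design. In dimension $d\geq 2$, however, it can jump when the inputs move. We show that this cannot be repaired, even if optimality is relaxed to a constant factor and almost twice as many basis functions are allowed. Let $d_0$ be the largest power of two not exceeding $d$, and let $k$ and $n/k$ be large. Every basis of at most $(d_0-\varepsilon)k$ functions that depends continuously on the $n$ inputs loses a factor of order at least $n/k$ against the TDRB on some clustered design. The loss is measured by the worst case squared approximation error over a Sobolev ball. On quasi-uniform designs it is unbounded as the permitted mesh ratio grows. Conversely, for the lowest admissible penalty order we construct a continuous basis of $d(k-1)+1$ functions whose loss is $O(k^3\log^2 n)$ on all polynomially separated designs in the unit cube. For the usual bivariate thin plate spline, such designs and fixed $k$, the smallest worst case loss thus drops from at least order $n$ to $O(\log^2 n)$ at $2k-O(\log k)$ basis functions.
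\end{abstract}

\section{Low rank thin plate spline smoothing with moving inputs}

Consider a design $\X=(\x_1,\dots,\x_n)^t$ with inputs in $\Omega=[0,1]^d$, responses $y_1,\dots,y_n$ and an integer $m>d/2$. The thin plate spline \citep{duchon} minimizes
\begin{align*}
\frac1n\sum_{i=1}^n(y_i-f(\x_i))^2+\lambda J_m(f),\qquad J_m(f)=\sum_{|\bm\nu|=m}\frac{m!}{\bm\nu!}\int_{\R^d}\{D^{\bm\nu}f(\x)\}^2d\x .
\end{align*}
The penalty vanishes on the space $\mathcal P_{m-1}$ of polynomials of degree below $m$, whose dimension is $M=\binom{d+m-1}{d}$. We write $\mathcal X_n$ for the set of designs in $\Omega$ whose inputs are distinct and unisolvent for $\mathcal P_{m-1}$. We also write $\Smat_\lambda$ for the smoother matrix and $(f,g)_n=n^{-1}\sum_i f(\x_i)g(\x_i)$ for the design inner product.

A Demmler-Reinsch basis $\varphi_1,\dots,\varphi_n$ of the natural thin plate splines is orthonormal for $(\cdot,\cdot)_n$ and diagonalizes the penalty, with eigenvalues $0=\gamma_1=\dots=\gamma_M<\gamma_{M+1}\leq\dots\leq\gamma_n$. \citet{bach} keeps its first $k$ elements. He proves that the resulting TDRB smoother matrix $\Smat^k_\lambda$ is a best rank $k$ approximation of $\Smat_\lambda$, and that the TDRB leaves the least prior variance unexplained. This strengthens the weak optimality of the regression splines of \citet{wood}, and it holds on every design.

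There is one property of simpler bases that the TDRB does not have. Tensor product B-splines, radial basis functions centred at a fixed subset of the inputs and the precomputed eigenfunctions of \citet{xu} all give design matrices that are continuous in $\X$. An eigenbasis can jump where eigenvalues cross. Continuity matters when the inputs move during estimation, as in single index, measurement error or spatial warping models. It is therefore natural to ask for a continuous basis that is nearly as good as the TDRB, perhaps with a few more functions.

The closest earlier results concern spaces that do not depend on the design. Continuous functions $g_1,\dots,g_q$ on $\R^d$ are called \emph{$k$-regular} if they can interpolate arbitrary values at any $k$ distinct points. For $d,k\geq2$ this is impossible with $q=k$ \citep{mairhuber,curtis}, which is a classical reason for letting radial bases follow the data. If $k$ has $\alpha(k)$ ones in its binary expansion, then $q\geq d(k-\alpha(k))+\alpha(k)$ is necessary for $d=2$ \citep{cohen} and whenever $d$ is a power of two \citep{chisholm}. In the other direction, \citet{bjjm} construct $k$-regular families with $q=(d+1)(k-1)$, and with $q=d(k-1)+1$ if $d\leq2$ or $k\leq 9$. We are not aware of corresponding bounds for low rank bases that adapt to the design.

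This paper shows that the classical obstruction returns for such bases, and measures its size. Our contributions are the following:
\begin{itemize}
\item Let $d\geq2$ and let $d_0$ be the largest power of two not exceeding $d$. For large $k$ and $n/k$, we prove that every continuous basis of at most $(d_0-\varepsilon)k$ functions loses a factor of order at least $n/k$ against the TDRB on some design. No constant factor is possible on quasi-uniform designs either, unless it depends on the mesh ratio.
\item For the lowest order $m=\lfloor d/2\rfloor+1$, we construct a continuous basis of $d(k-1)+1$ functions that loses only $O(k^3\log^2n)$ on polynomially separated designs. It is explicit for $d=2$.
\item For the same order and designs and for fixed $k$, we show that the loss factor $n$ is sharp up to a logarithm. If $d$ is a power of two, the number of functions needed to avoid it is $dk-O(\log k)$.
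\end{itemize}

Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:upper} gives the constructions. Section~\ref{sec:disc} discusses their scope. All proofs are collected in Appendix~\ref{sec:app}.

\section{A lower bound for continuous bases}\label{sec:lower}

This section compares continuous bases with the TDRB. Throughout, $M<k<n$. We use $\|f\|_\Omega$ for the Sobolev norm of order $m$ on $\Omega$ and $\bm f$ for the vector $(f(\x_1),\dots,f(\x_n))^t$. The \emph{separation} of a design is $\min_{i\neq j}\|\x_i-\x_j\|$. Its \emph{mesh ratio} is $\sup_{\x\in\Omega}\min_i\|\x-\x_i\|$ divided by the separation.

\begin{definition}
A continuous basis of size $q$ is a continuous map $\B:\mathcal X_n\to\R^{n\times q}$, which assigns a design matrix to every design. Its approximation error is
\begin{align*}
\err(\X,\B)=\sup_{\|f\|_\Omega\leq1}\ \min_{\bm b\in\R^q}\ \frac1n\|\bm f-\B(\X)\bm b\|^2 .
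\end{align*}
The same quantity for the TDRB with $k$ functions is denoted by $\err_k(\X)$.
\end{definition}

No modulus of continuity is required, and the basis may depend on $n$, $k$ and $\lambda$ in any way. The error bounds from below the worst case risk of every estimator that uses the basis, whatever its penalty. For the TDRB one has $\err_k(\X)\asymp1/\gamma_{k+1}$ (Lemma~\ref{lem:basic}).

For $d\geq 2$ the relevant number of basis functions is
\begin{align}\label{qk}
q_k=k+(d_0-1)\max\Big\{\sum_{j=1}^N(\kappa_j-1):\ N\geq 1,\ \kappa_j\in\{1,2,4,\dots\},\ \sum_{j=1}^N(\kappa_j+M)\leq k\Big\}.
\end{align}
We have $q_k>k$ for $k\geq M+2$. Taking the $\kappa_j$ from the binary expansion of $k-M\lceil\log_2k\rceil$ shows that $q_k=d_0k-O(\log k)$. We work under either of two assumptions:
\begin{itemize}
\item[B1)] The rank $k\geq M+2$ is fixed and $q<q_k$.
\item[B2)] A number $\varepsilon\in(0,1)$ is fixed, $k$ is sufficiently large and $q\leq(d_0-\varepsilon)k$.
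\end{itemize}
In this section the positive constants $c,C$ depend on $d$ and $m$. They also depend on $k$ under B1), and on $\varepsilon$ but not on $k$ under B2).

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $m>d/2$, assume B1) or B2), and let $\B$ be a continuous basis of size $q$.
\begin{enumerate}[i)]
\item If $n\geq Ck$, there is a design $\X\in\mathcal X_n$ with separation at least $n^{-d-2}$ such that
\begin{align*}
\err(\X,\B)\geq c\,k^{-2m/d}\qquad\text{and}\qquad \err_k(\X)\leq C\,\frac kn\,k^{-2m/d}.
\end{align*}
\item For every $A>0$ there is a constant $C_A$, independent of $n$ and $\B$ (and of $k$ under B2), with the following property. If $n\geq C_Ak$, then $\err(\X,\B)\geq A\err_k(\X)$ for some design with mesh ratio at most $C_A$.
\end{enumerate}
Both statements remain true if $\B(\X)$ has rank $q$ and only its column space is continuous in $\X$.
\end{theorem}
\begin{proof}
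See Appendix~\ref{app:lower}.
\end{proof}

The idea is as follows. If almost all inputs lie in $k$ tight clusters, then the TDRB fits any smooth function almost perfectly. A competitor must therefore be able to fit an arbitrary value on each cluster. In dimension $d\geq2$ the clusters can move around each other and exchange places. The labels of the inputs do not help to tell them apart, because inputs can migrate between clusters a few at a time. This costs the TDRB almost nothing, and it leaves the competitor with the topological problem that a $k$-regular family has to solve.

The same designs defeat a continuous basis in the criteria for which \citet{bach} proves optimality. Let $f_{gp}=\sum_{j>M}\varphi_j\zeta_j$ with independent $\zeta_j\sim N(0,1/\gamma_j)$ be the proper part of the smoothness prior.

\begin{proposition}\label{prop:criteria}
The design in Theorem~\ref{thm:lower} i) can be chosen so that the following also holds.
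\begin{enumerate}[i)]
\item For all $\lambda\geq k^{-2m/d}$ and all $n\times n$ matrices $\widetilde{\Smat}$ with columns in the span of $\B(\X)$,
\begin{align*}
\|\Smat_\lambda-\widetilde\Smat\|_2\geq c\,\frac nk\,\|\Smat_\lambda-\Smat_\lambda^k\|_2,\qquad
\|\Smat_\lambda-\widetilde\Smat\|_F\geq c\,\frac n{k^{3/2}}\,\|\Smat_\lambda-\Smat_\lambda^k\|_F .
\end{align*}
\item If this span contains the polynomials $\mathcal P_{m-1}$ and $H$ is the least squares projection onto it, then $E\|f_{gp}-Hf_{gp}\|_n^2$ is at least $cn/k^2$ times its value for the TDRB.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:criteria}.
\end{proof}

\begin{remark}\label{rem:lower} We add three comments.
\begin{enumerate}[a)]
\item Risk: Assume B1), uncorrelated errors of mean zero and variance $\sigma^2$, and $\lambda=1/n$. On the designs of Theorem~\ref{thm:lower} i) the TDRB smoother has variance at most $\sigma^2k/n$ and squared bias $O(\lambda+1/\gamma_{k+1})$. Its risk over the Sobolev unit ball is thus $O(1/n)$. For any estimator that uses the continuous basis, the worst case risk stays bounded away from zero.
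\item Univariate inputs: For $d=1$ the positive $\gamma_j$ are simple \citep{demmler} and the components of $\mathcal X_n$ are convex. The TDRB itself can then be chosen continuously, so continuity is free.
\item Bases and smoother matrices: Soft thresholding the eigenvalues of $\Smat_\lambda$ at $1/(1+\lambda\gamma_{k+1})$ gives a matrix of rank at most $k$ that is continuous in $\X$ and optimal in spectral norm. The obstruction concerns its factorization. By Proposition~\ref{prop:criteria}, for large $n/k$ and $\lambda\geq k^{-2m/d}$ its range is not contained in the span of any continuous basis satisfying B1) or B2).
\end{enumerate}
\end{remark}

It remains to see whether more basis functions remove the obstruction. This is the subject of Section~\ref{sec:upper}.

\section{Construction of nearly optimal continuous bases}\label{sec:upper}

This section gives two constructions. Put
\begin{align*}
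\beta=2m-d,\qquad \theta=\min\{1,2/\beta\},\qquad L=\log(n+\gamma_{k+1}).
\end{align*}
Then $\theta=1$ exactly for the lowest admissible order $m=\lfloor d/2\rfloor+1$, which includes the usual case $d=m=2$. If the separation is at least a fixed negative power of $n$, then $L=O(\log n)$; see~\eqref{packing}.

\begin{theorem}\label{thm:upper}
Let $d\geq2$, $m>d/2$ and $M<k<n$. There is a constant $C$, depending only on $d$ and $m$, for which the following holds.
\begin{enumerate}[i)]
\item Some continuous basis of size $k$ satisfies $\err(\X,\B)\leq Ck^2L\,\{n\err_k(\X)\}^\theta$ for all $\X\in\mathcal X_n$.
\item Some continuous basis of size $d(k-1)+1$ satisfies $\err(\X,\B)\leq Ck^3L^2\,\{\err_k(\X)\}^\theta$ for all $\X\in\mathcal X_n$. For $d=2$ it is given by Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The basis in ii) is built from at most $k$ knots that follow the clusters of the design. The knots carry no labels and are allowed to merge. The basis functions are symmetric in the knots, and the additional functions pay for this symmetry. In what follows, $\phi:\R^d\to[0,1]$ is a fixed smooth, radially nonincreasing function with $\phi(\x)=1$ for $\|\x\|\leq1$ and $\phi(\x)=0$ for $\|\x\|\geq2$. We set $\phi_{\z,h}=\phi((\cdot-\z)/h)$.

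\begin{algorithm}[ht]
\caption{A continuous basis of size $2k-1$ for bivariate inputs.}\label{alg}
\KwIn{Design $\X$, penalty order $m$, rank $k$, eigenvalue $\gamma_{k+1}$}
\KwOut{Design matrix $\B(\X)$ of size $n\times(2k-1)$}
\begin{enumerate}
\item For each $i$ find the bandwidth $h_i>0$ with $h_i^\beta\|\phi_{\x_i,h_i}\|_n^2=2J_m(\phi)/\gamma_{k+1}$.
\item Set $\rho_i=\min_j\{h_j+\|\x_i-\x_j\|/(100k)\}$ and $u_i=h_i/\rho_i$.
\item For $s\in(0,1)$ form the graph on $\{i:u_i<2+s\}$ that joins $i$ and $j$\\ if $\|\x_i-\x_j\|<(2+s)(h_i+h_j)$. For $u_j<2$ let the knot $\bm\psi_j$ be the\\ centroid of the inputs in the component of $j$, averaged over $s\in(0,1)$.
\item Set $w_{ij}\propto(2-u_j)_+(200kh_i-\|\x_i-\bm\psi_j\|)_+$ with $\sum_jw_{ij}=1$.
\item Identify $\R^2$ with $\mathbb C$. Return the columns $(\sum_jw_{ij}g(\bm\psi_j))_{i=1}^n$,\\ where $g$ runs through $1$, $\operatorname{Re}z^l$ and $\operatorname{Im}z^l$, $l=1,\dots,k-1$.
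\end{enumerate}
\end{algorithm}

Several ingredients are familiar. Bandwidths as in Step 1 are used to count eigenvalues of Schr\"odinger operators \citep{fefferman} and in facility location \citep{mettu}. Step 4 is an average in the manner of \citet{shepard}, and Step 5 uses the classical $k$-regular family of the plane. For general $d$ and $k$ we do not know a $k$-regular family of size $d(k-1)+1$. The proof uses instead a family that changes with the knots.

Theorems~\ref{thm:lower} and~\ref{thm:upper} combine to a threshold. Let $R_n(q)$ be the infimum, over continuous bases of size $q$, of the supremum of $\err(\X,\B)/\err_k(\X)$ over designs with separation at least $n^{-d-2}$.

\begin{corollary}\label{cor}
Let $d\geq2$ and $m=\lfloor d/2\rfloor+1$, and fix $k\geq M+2$. There are constants $c,C>0$ such that for all large $n$
\begin{align*}
cn\leq R_n(q)&\leq Cn\log n &&\text{if } k\leq q<q_k,\\
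R_n(q)&\leq C\log^2n &&\text{if } q\geq d(k-1)+1 .
\end{align*}
If $d$ is a power of two, only $O(\log k)$ values of $q$ lie between the two ranges.
\end{corollary}

Table~\ref{tab} shows the two bounds for some ranks used in the simulations of \citet{bach}.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrrr}
\hline
Rank $k$ of the TDRB & 20 & 30 & 40 & 50 & 60 & 70 & 80\\
\hline
Necessary size $q_k$ & 35 & 52 & 72 & 88 & 107 & 133 & 150\\
Sufficient size $2k-1$ & 39 & 59 & 79 & 99 & 119 & 139 & 159\\
\hline
\end{tabular}
\caption{Size that a continuous basis needs to avoid a worst case loss of order $n$, for $d=m=2$.}\label{tab}
\end{table}

\begin{remark}
The matrices in Theorem~\ref{thm:upper} need not have full column rank. A small ridge penalty makes the least squares fit continuous as well. Indeed, add $\epsilon\|\bm b\|^2$ to the criterion that defines $\err(\X,\B)$. The result is continuous in $\X$ and decreases to $\err(\X,\B)$ as $\epsilon\downarrow0$. A partition of unity then gives a continuous $\epsilon(\X)>0$ for which the bounds hold with $2C$ in place of $C$.
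\end{remark}

\section{Discussion}\label{sec:disc}

The TDRB is optimal on each design separately. We have shown that for $d\geq2$ these optimal spaces cannot be joined continuously, not even approximately. For bivariate smoothing with second order penalty, a continuous basis needs about twice as many functions to keep up with the TDRB on all designs. Some limits of this conclusion should be kept in mind:
\begin{itemize}
\item Designs: The loss $n/k$ occurs on strongly clustered designs, and the mesh ratio in Theorem~\ref{thm:lower} ii) depends on $A$. The results do not prevent a continuous basis from attaining the minimax rate or from doing well on a typical uniform design.
\item Dimension: If $d$ is not a power of two, Corollary~\ref{cor} only places the necessary factor between $d_0$ and $d$. The first open case is $d=3$.
\item Penalty order: The lower bound holds for all $m>d/2$. For $m>\lfloor d/2\rfloor+1$ our upper bound involves a power $\theta<1$ of the optimal error. For fixed $k$ this still rules out the inconsistency of Remark~\ref{rem:lower} a), but it gives no polylogarithmic ratio.
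\item Constants: We do not claim that the factors $k^3$ and $L^2$ are sharp. Algorithm~\ref{alg} serves to locate the threshold, and we have not studied its numerical performance.
\end{itemize}

\appendix
\section{Appendix}\label{sec:app}

\subsection{Auxiliary results}

The natural thin plate spline has the smallest penalty among all interpolants of its values \citep{duchon}. Hence every continuous $f$ with finite penalty satisfies
\begin{align}\label{minimal}
\sum_{j=1}^n\gamma_j(f,\varphi_j)_n^2\leq J_m(f).
\end{align}
Functions on $\Omega$ are extended to $\R^d$ by a fixed bounded Sobolev extension operator.

\begin{lemma}[Basic bounds]\label{lem:basic}
With constants depending only on $d$ and $m$, the following holds.
\begin{enumerate}[i)]
\item The eigenvalue $\gamma_{k+1}$ is continuous on $\mathcal X_n$, and $\err_k(\X)\asymp1/\gamma_{k+1}$.
\item If $k+1$ open balls with centres $\z_j$ and radii $2h_j$ are disjoint and $h_j^\beta\|\phi_{\z_j,h_j}\|_n^2\geq\tau>0$ for all $j$, then $\gamma_{k+1}\leq J_m(\phi)/\tau$.
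\item $|f(\x)-f(\z)|^2\leq C\|f\|_\Omega^2\,\omega(\|\x-\z\|)$ with the increasing function $\omega(h)=h^{\theta\beta}\log(e+1/h)$. For $\x,\z\in\Omega$ this also holds with $h$ in place of $\omega(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) The numbers $n/\gamma_j$, $j>M$, are the positive eigenvalues of a kernel matrix that is continuous in $\X$ \citep[Proposition 2]{bach}. The upper bound on $\err_k$ follows from~\eqref{minimal}. By Poincar\'e's inequality there is a $p\in\mathcal P_{m-1}$ with $\|\varphi_{k+1}-p\|_\Omega^2\leq C\gamma_{k+1}$. This function has distance one from the span of the TDRB, which gives the lower bound.

ii) The bumps are orthogonal for the design inner product and for the penalty, and $J_m(\phi_{\z,h})=h^{-\beta}J_m(\phi)$. So every linear combination $f$ satisfies $J_m(f)\leq\|f\|_n^2J_m(\phi)/\tau$. Apply~\eqref{minimal} to a nontrivial combination that is orthogonal to $\varphi_1,\dots,\varphi_k$.

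iii) Let $h=\|\x-\z\|$. By Fourier inversion and the Cauchy-Schwarz inequality the left side is at most $C\|f\|_\Omega^2\int\min\{1,h^2\|\bm v\|^2\}(1+\|\bm v\|^2)^{-m}d\bm v$. The integral is $O(h)$ for $\beta=1$, $O(h^2\log(e+1/h))$ for $\beta=2$ and $O(h^2)$ for $\beta\geq3$.
\end{proof}

\subsection{Proof of Theorem 1 (Lower bound)}\label{app:lower}

First, we describe the motion of the clusters by systems of orbiting pairs, as in \citet{fuks}. For each power of two $\kappa$ we define a closed manifold $\mathcal M_\kappa$ and sets $Z(y)$, $y\in\mathcal M_\kappa$, of $\kappa$ distinct points in the unit ball of $\R^{d_0}\subseteq\R^d$. Let $\mathcal M_1$ be a point with $Z=\{\bm 0\}$, and let
\begin{align*}
\mathcal M_{2\kappa}&=(S^{d_0-1}\times\mathcal M_\kappa\times\mathcal M_\kappa)\,/\,\{(\bm u,y,y')\sim(-\bm u,y',y)\},\\
Z(\bm u,y,y')&=\tfrac14\{2\bm u+Z(y)\}\cup\tfrac14\{-2\bm u+Z(y')\}.
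\end{align*}
The dimension of $\mathcal M_\kappa$ is $D_\kappa=(d_0-1)(\kappa-1)$. Let $\xi_\kappa$ be the vector bundle whose fibre at $y$ consists of the real functions on $Z(y)$.

We use the total Stiefel-Whitney class $w$, its inverse $\overline w$ and three standard facts \citep[see][]{milnor}. The class $w$ is multiplicative under direct sums. A bundle over a $D$-manifold has a complement of rank $D$ in a trivial bundle. For a bundle of rank $D$ over a closed $D$-manifold, $w_D$ counts the zeros of a transverse section modulo two. The next lemma is the calculation behind the theorems of \citet{cohen} and \citet{chisholm}. We include a proof for completeness.

\begin{lemma}[Topological obstruction]\label{lem:sw}
The class $\overline w_{D_\kappa}(\xi_\kappa)$ is nonzero.
\end{lemma}
\begin{proof}
The case $\kappa=1$ is trivial. Assume the claim for $\kappa$. Choose $\zeta$ of rank $D_\kappa$ such that $\xi_\kappa\oplus\zeta$ is trivial, of rank $d_0(\kappa-1)+1$. Since $w(\zeta)=\overline w(\xi_\kappa)$, a transverse section $\sigma$ of $\zeta$ has an odd number $a$ of zeros.

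For a bundle $\zeta'$ over $\mathcal M_\kappa$ let $P\zeta'$ be the bundle over $\mathcal M_{2\kappa}$ with fibres $\zeta'_y\oplus\zeta'_{y'}$, where the identification swaps the summands. Then $P$ is additive and $P\xi_\kappa=\xi_{2\kappa}$. A trivial line is sent to the sum of a trivial line and the pullback $\mathcal L$ of the tautological line bundle over $\R\mathrm P^{d_0-1}$. The class $t=w_1(\mathcal L)$ satisfies $t^{d_0}=0$. As $d_0$ is a power of two, $(1+t)^{d_0}=1$. Therefore
\begin{align*}
\overline w(\xi_{2\kappa})=w(P\zeta)(1+t)^{-d_0(\kappa-1)-1}=w(P\zeta)(1+t)^{d_0-1}=w\big(P\zeta\oplus\mathcal L^{\oplus(d_0-1)}\big).
\end{align*}
The last bundle has rank $D_{2\kappa}$. Its section $(\sigma(y),\sigma(y'),u_1,\dots,u_{d_0-1})$ is transverse and has $a^2$ zeros, which is odd.
\end{proof}

A \emph{block} consists of $p\geq\kappa+M$ \emph{sites} in $[1/4,3/4]^d$. Of these, $\kappa$ are the points $Z(y)$, scaled into the ball of radius $1/8$ about the centre of $\Omega$. The others are fixed, lie outside this ball and include $M$ unisolvent \emph{anchors}. From now on $Z(y)$ denotes all $p$ sites. By compactness their mutual distances are at least $4r$ for some $r\in(0,1/8)$ that does not depend on $y$. Next, we turn the unlabelled sites into labelled designs.

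\begin{lemma}[Moving designs]\label{lem:designs}
Fix a block. In each of the two cases below there is a continuous map $y\mapsto(\x_1(y),\dots,\x_\nu(y))$ from $\mathcal M_\kappa$ to $\mathcal X_\nu$, homotopic to a constant through designs in the interior of $\Omega$, such that for all $y$
\begin{align}\label{designs}
\#\{i:\|\x_i(y)-\z\|\leq r\}\geq c\nu\quad(\z\in Z(y)),\qquad \sum_{i=1}^\nu\dist(\x_i(y),Z(y))\leq C\eta\nu .
\end{align}
Here $c$ and $C$ depend only on the block.
\begin{enumerate}[i)]
\item $\nu$ is large and $\eta=1/\nu$. The separation is then at least $c\nu^{-d-1}$.
\item $\eta\in(0,r/4)$ is fixed and $\nu\geq\nu_0(\eta)$. The separation, the fill distance and the distance of the design from $\partial\Omega$ are then of order $\nu^{-1/d}$, with constants depending on $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Choose $g:[1/4,3/4]\to[1/4,3/4]^{d-1}$ with Lipschitz constant $O(\nu^{d-1})$ such that the curve $\Gamma(t)=(t,g(t))$ passes within $1/\nu$ of every point of $[1/4,3/4]^d$. Input $i$ will be $\Gamma(t_i)+i\nu^{-2}\bm e_2$, where $\bm e_2$ is the second unit vector. Whatever the parameters $t_i$, such inputs have separation at least $c\nu^{-d-1}$. We keep $M$ inputs fixed within $2/\nu$ of the anchors, so that the design is always unisolvent. Let $\Gamma(t_0)$ be within $1/\nu$ of the first anchor.

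Cover $\mathcal M_\kappa$ by open sets $O_0,\dots,O_{D_\kappa}$, each a disjoint union of open sets of small diameter. For example, subdivide a fine triangulation barycentrically and let $O_a$ be the union of the open stars of the barycentres of the $a$-simplices. On $O_a$ there are then locally constant functions $t_{a,1},\dots,t_{a,p}$ such that the points $\Gamma(t_{a,b}(y))$ lie within $2/\nu$ of the $p$ sites, one near each. Choose continuous $\chi_a:\mathcal M_\kappa\to[0,1]$ with support in $O_a$ and $\max_a\chi_a=1$.

For each pair $(a,b)$ form a team of $l=\lfloor(\nu-M)/\{(D_\kappa+1)p\}\rfloor$ inputs. Its $j$-th member receives the parameter
\begin{align*}
t_0+\min\{1,(l\chi_a(y)-j+1)_+\}\,(t_{a,b}(y)-t_0),
\end{align*}
read as $t_0$ outside $O_a$. Inputs that are left over receive $t_0$. All parameters are continuous in $y$. In each team at most one member has a parameter other than $t_0$ or $t_{a,b}(y)$. So all but $(D_\kappa+1)p$ inputs are within $3/\nu$ of a site. If $\chi_a(y)=1$, every site has a full team within $3/\nu$. This proves~\eqref{designs}. Moving the parameters of the teams linearly to $t_0$ gives the homotopy.

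ii) Let $\pi_y$ be the density $\eta+(1-\eta)p^{-1}\sum_{\z\in Z(y)}\phi_{\z,\eta}/\int\phi_{\z,\eta}$ on $\Omega$. Let $T_y$ be the Knothe-Rosenblatt map, given by the successive conditional quantile functions, which transports the uniform distribution to $\pi_y$. The densities form a compact family of smooth positive functions. Hence the $T_y$ are diffeomorphisms of $\Omega$ that are continuous in $y$ and uniformly bi-Lipschitz.

Take the cell centres of the finest regular grid with at most $\nu$ cells, add interior grid vertices until there are $\nu$ points, and apply $T_y$. The three distances are of order $\nu^{-1/d}$ before and after this map. As $\nu\to\infty$, averages of Lipschitz functions over the design converge to their integrals under $\pi_y$, uniformly in $y$. This gives~\eqref{designs}. Linear interpolation between $\pi_y$ and the uniform density gives the homotopy. All designs involved are unisolvent for large $\nu$, since their fill distance is small.
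\end{proof}

We can now prove Theorem~\ref{thm:lower}.

\begin{proof}
Under B1) let $\kappa_1,\dots,\kappa_N$ attain the maximum in~\eqref{qk}. Under B2) fix a power of two $\kappa$ with $(d_0-1)(\kappa-1)/(\kappa+M)>d_0-1-\varepsilon$, and take $N=\lfloor k/(\kappa+M)\rfloor$ copies of it. Form $N$ blocks with $\kappa_j$ moving sites and $M$ anchors each. Add fixed sites to the first block until there are $k$ sites in total. In both cases the block sizes are bounded, $N\asymp k$ and
\begin{align}\label{fewcolumns}
q<k+D,\qquad D=\sum_{j=1}^ND_{\kappa_j}.
\end{align}

By repeated halving, divide $\Omega$ into $N$ boxes whose sides are all of order $\ell=N^{-1/d}$. Map one block affinely onto each box, together with $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ inputs from Lemma~\ref{lem:designs}, so that there are $n$ inputs in total. This gives sites $Z(y)$ and designs $\X(y)\in\mathcal X_n$ for $y\in\mathcal M=\prod_j\mathcal M_{\kappa_j}$. In case i) of the lemma, $\eta\asymp k/n$ and the separation is at least $cn^{-d-1}\geq n^{-d-2}$. In case ii) the mesh ratio is bounded by a constant depending on $\eta$.

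\emph{The TDRB is accurate for every $y$.} Suppose that $f$ vanishes on $Z(y)$. On the unit cube, the Sobolev norm of a function that vanishes at the anchors is bounded by a multiple of its seminorm of order $m$. Thus Lemma~\ref{lem:basic} iii) and rescaling give, for $\x_i$ in a box $Q$,
\begin{align}\label{pointwise}
f(\x_i)^2\leq C\ell^\beta\Delta_i\,J_{m,Q}(f).
\end{align}
Here $J_{m,Q}$ is the penalty integral over $Q$, and $\Delta_i$ is the distance of the input from its nearest site before rescaling. Summing with~\eqref{designs} yields
\begin{align*}
\|f\|_n^2\leq C\eta\ell^\beta N^{-1}J_m(f)\leq C\eta k^{-2m/d}J_m(f).
\end{align*}
Some nonzero $f$ in the span of $\varphi_1,\dots,\varphi_{k+1}$ vanishes at the $k$ sites, and it satisfies $J_m(f)\leq\gamma_{k+1}\|f\|_n^2$. Hence
\begin{align}\label{tdrbgood}
\err_k(\X(y))\asymp1/\gamma_{k+1}\leq C\eta k^{-2m/d}.
\end{align}

\emph{The continuous basis fails for some $y$.} Let $\xi$ be the bundle of functions on $Z(y)$ over $\mathcal M$. It has rank $k$ and is the product of the $\xi_{\kappa_j}$ plus a trivial bundle. Lemma~\ref{lem:sw} and the K\"unneth formula give $\overline w_D(\xi)\neq0$.

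For a site $\z$ let $\phi_{\z}$ be the bump $\phi_{\z,r}$ of its block, transferred to its box. These bumps do not overlap. For $\bm a\in\xi_y$ put $f_{\bm a}=\sum_{\z}a_{\z}\phi_{\z}$. Then $\bm a\mapsto\B(\X(y))^t\bm f_{\bm a}$ is a continuous bundle map from $\xi$ to the trivial bundle of rank $q$. If it were injective on every fibre, $\xi$ would have a complement of rank $q-k$ with nonzero class $w_D$. This contradicts~\eqref{fewcolumns}.

So there are $y$ and $\bm a\neq\bm 0$ such that $\bm f_{\bm a}$ is orthogonal to all columns of $\B(\X(y))$. By~\eqref{designs}, $\|f_{\bm a}\|_n^2\geq c\|\bm a\|^2/N$. By scaling, $\|f_{\bm a}\|_\Omega^2+J_m(f_{\bm a})\leq C\ell^{-\beta}\|\bm a\|^2$. After normalization we have a design $\X=\X(y)$ and a function $f$ with
\begin{align}\label{missed}
\B(\X)^t\bm f=\bm 0,\qquad\|f\|_n=1,\qquad\|f\|_\Omega^2+J_m(f)\leq Ck^{2m/d}.
\end{align}
Thus $\err(\X,\B)\geq ck^{-2m/d}$. The constants in~\eqref{tdrbgood} and~\eqref{missed} do not depend on $\eta$. Part i) follows from $\eta\asymp k/n$, and part ii) from a sufficiently small fixed $\eta$.

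Finally, suppose that only the column space is continuous. The map $y\mapsto\X(y)$ is homotopic to a constant, so the column spaces form a trivial bundle over $\mathcal M$. We use a continuous frame of this bundle in place of $\B(\X(y))$.
\end{proof}

\subsection{Proof of Proposition 1 (Frequentist and Bayesian criteria)}\label{app:criteria}

\begin{proof}
Take $\X=\X(y)$ and $f$ from~\eqref{missed}, with $\eta\asymp k/n$. On the space of natural thin plate splines that vanish on $Z(y)$, the penalty is positive definite. Let $\mu_1\geq\mu_2\geq\dots$ be the eigenvalues of $\|\cdot\|_n^2$ relative to $J_m$ on this space. The space meets the span of $\varphi_1,\dots,\varphi_{k+j}$ in dimension at least $j$, so $\mu_j\geq1/\gamma_{k+j}$. The sum of the $\mu_j$ is the average of the squared norms of the $n$ point evaluations. By~\eqref{pointwise} and~\eqref{designs},
\begin{align}\label{trace}
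\sum_{j>k}1/\gamma_j\leq C\eta\ell^\beta\leq C\eta k^{1-2m/d}.
\end{align}

i) Let $a_j=(f,\varphi_j)_n$, so that $\sum_ja_j^2=1$. Since $\bm f^t\widetilde\Smat=\bm 0$, Jensen's inequality and~\eqref{minimal} give
\begin{align*}
\|\Smat_\lambda-\widetilde\Smat\|_F\geq\|\Smat_\lambda-\widetilde\Smat\|_2\geq\sum_j\frac{a_j^2}{1+\lambda\gamma_j}\geq\frac1{1+\lambda J_m(f)}\geq\frac c\lambda k^{-2m/d}.
\end{align*}
The nonzero singular values of $\Smat_\lambda-\Smat_\lambda^k$ are $1/(1+\lambda\gamma_j)$, $j>k$. By~\eqref{tdrbgood} and~\eqref{trace} its spectral norm is at most $C\eta k^{-2m/d}/\lambda$, and its Frobenius norm is at most $C\eta k^{1/2-2m/d}/\lambda$.

ii) Now $a_j=0$ for $j\leq M$. Therefore
\begin{align*}
E\|f_{gp}-Hf_{gp}\|_n^2\geq E(f_{gp},f)_n^2=\sum_{j>M}a_j^2/\gamma_j\geq1/J_m(f)\geq ck^{-2m/d}.
\end{align*}
The value for the TDRB is the left side of~\eqref{trace}.
\end{proof}

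\subsection{Proof of Theorem 2 (Constructions)}\label{app:upper}

We use two simple observations repeatedly.
\begin{itemize}
\item[O1)] Suppose that a graph has no $k+1$ pairwise nonadjacent vertices. Then it has at most $k$ components, and every shortest path has fewer than $2k$ edges. For the latter, consider every other vertex of the path.
\item[O2)] Suppose that a graph is defined by finitely many inequalities $F(\X)<s$ with continuous $F$. At a given $\X$ it is locally constant for all but finitely many $s$. By dominated convergence, averages over $s$ of its component centroids or component averaging matrices are continuous in $\X$.
\end{itemize}

\begin{proof}[Proof of part i)]
Let $\varrho=\varrho(\X)>0$ be the largest separation of a subset of $k+1$ inputs, which is continuous in $\X$. Lemma~\ref{lem:basic} ii) with $h_j=\varrho/4$ gives
\begin{align}\label{packing}
\varrho^\beta\leq Cn/\gamma_{k+1}.
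\end{align}
For $s\in(1,2)$ join two inputs if their distance is below $s\varrho$. By O1) there are at most $k$ components, each of diameter at most $4k\varrho$. Let $\bm P_s$ be the orthogonal projector onto the vectors that are constant on components. By O2), $\bm A(\X)=\int_1^2\bm P_s\,ds$ is continuous. The ranges of the $\bm P_s$ are nested, so $\bm A(\X)$ has the same range as $\bm P_s$ for $s$ close to one.

Only finitely many subspaces can occur as this range, each of dimension at most $k$. Fix a generic $\bm G\in\R^{n\times k}$ such that $\bm G^t$ is injective on all of them. Then $\B(\X)=\bm A(\X)\bm G$ is continuous and has the same range as $\bm A(\X)$. Approximating $f$ by a constant on each component gives $\err(\X,\B)\leq C\omega(4k\varrho)$. The claim follows from~\eqref{packing} and Lemma~\ref{lem:basic} i).
\end{proof}

For part ii) note that Steps 1--3 of Algorithm~\ref{alg} make sense in every dimension.

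\begin{lemma}[Bandwidths and knots]\label{lem:knots}
The quantities in Steps 1--3 have the following properties.
\begin{enumerate}[i)]
\item The functions $h_i$ and $u_i\geq1$ are continuous on $\mathcal X_n$, and $\bm\psi_j$ is continuous where $u_j<2$.
\item The $\bm\psi_j$ with $u_j<2$ take at most $k$ distinct values.
\item For every $i$ there is a $j$ with $u_j=1$ and $\|\x_i-\bm\psi_j\|\leq154kh_i$.
\item For every constant $C'$ we have $n^{-1}\sum_i\omega(C'kh_i)\leq Ck^3L^2\gamma_{k+1}^{-\theta}$, where $C$ depends on $d,m,C'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=2J_m(\phi)/\gamma_{k+1}$. The function $h^\beta\|\phi_{\x_i,h}\|_n^2$ is continuous in $(\X,h)$, strictly increasing in $h$, and lies between $h^\beta/n$ and $h^\beta$. So $h_i$ is well defined and continuous, with $\tau\leq h_i^\beta\leq n\tau$. Together with O2) this proves i). By Lemma~\ref{lem:basic} ii),
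\begin{align}\label{nopacking}
\text{no $k+1$ indices satisfy }\|\x_i-\x_j\|\geq2(h_i+h_j)\text{ pairwise,}
\end{align}
since otherwise $\gamma_{k+1}\leq\gamma_{k+1}/2$.

ii) If $u_i,u_j<2$ and $\|\x_i-\x_j\|<2(h_i+h_j)$, then $i$ and $j$ are adjacent for every $s$, so that $\bm\psi_i=\bm\psi_j$. Now use~\eqref{nopacking}.

iii) The definition of $\rho$ implies $|\rho_a-\rho_b|\leq\|\x_a-\x_b\|/(100k)$. Let $j$ attain the minimum that defines $\rho_i$. Then $\rho_j\geq\rho_i-\|\x_i-\x_j\|/(100k)=h_j$, so $u_j=1$. Moreover $h_j\leq h_i$ and $\|\x_i-\x_j\|\leq100kh_i$.

Fix $s$. Every edge $(a,b)$ has length less than $3(h_a+h_b)<9(\rho_a+\rho_b)$, which gives
\begin{align*}
\rho_b\leq\frac{100k+9}{100k-9}\,\rho_a\leq\Big(1+\frac1{5k}\Big)\rho_a .
\end{align*}
By~\eqref{nopacking} and O1), each vertex in the component of $j$ is reached from $j$ in fewer than $2k$ steps. Along the way $\rho\leq e^{2/5}h_j<1.5h_j$, so the path has length at most $54kh_j$. Hence $\|\bm\psi_j-\x_j\|\leq54kh_j$.

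iv) By~\eqref{nopacking}, the inputs with $t\leq h_i<2t$ are covered by $k$ balls of radius $8t$, and hence by $Ck$ sets of diameter at most $t$. A set that contains such an $\x_i$ lies in the region where $\phi_{\x_i,h_i}=1$, so it contains at most $n\tau t^{-\beta}$ inputs. Summing over the $O(\log n)$ relevant dyadic values of $t$ gives $n^{-1}\sum_ih_i^\beta\leq Ck\tau\log n$. Since $h_i^\beta\geq\tau$, we have $\omega(C'kh_i)\leq Ck^2Lh_i^{\theta\beta}$. Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of part ii) for $d=2$]
By Lemma~\ref{lem:knots} i) and iii), the weights in Step 4 are well defined and $\B$ is continuous. By Lemma~\ref{lem:knots} ii), some complex polynomial of degree below $k$ interpolates $f$ at the knots. Taking its real part shows that $(\sum_jw_{ij}f(\bm\psi_j))_{i=1}^n$ lies in the span of $\B(\X)$. The $i$-th entry is an average of values of $f$ within distance $200kh_i$ of $\x_i$. The bound follows from Lemma~\ref{lem:basic} iii) and Lemma~\ref{lem:knots} iv).
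\end{proof}

For general $d$ we first replace the knots by a continuous multiset of exactly $k$ points. We need a finite-dimensional selection lemma of a known type \citep[cf.][]{uspenskij}, and include its proof.

\begin{lemma}[Selection]\label{lem:select}
Let $\mathcal X\subseteq\R^D$ and let $Y$ be a metric space. Let $G_0\subseteq\dots\subseteq G_D$ be open subsets of $\mathcal X\times Y$ with nonempty fibres $G_j(x)$. Suppose that each $G_j(x)$, $j<D$, can be contracted to a point within $G_{j+1}(x)$. Then there is a continuous $Z:\mathcal X\to Y$ with $Z(x)\in G_D(x)$ for all $x$.
\end{lemma}
\begin{proof}
We construct locally finite open covers $\mathcal V_j$ of $\mathcal X$ and continuous maps $F_j$ from the $j$-skeleton of the nerve of $\mathcal V_j$ to $Y$. They will satisfy $F_j(\sigma)\subseteq G_j(x)$ whenever $x$ lies in all sets of the simplex $\sigma$. For $j=0$ this is possible because $G_0$ is open.

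Given $\mathcal V_j$ and $F_j$, shrink the cover to open sets $V'$ with $\overline{V'}\subseteq V$. Let $K_x$ be the $j$-skeleton of the simplex of all $V\ni x$. The restriction of $F_j$ to $K_x$ is null-homotopic within a compact set $C_x\subseteq G_{j+1}(x)$. Choose a neighbourhood $O_x$ of $x$ with $O_x\times C_x\subseteq G_{j+1}$ that meets $V'$ only if $x\in V$.

Let $\mathcal V_{j+1}$ refine $\{V'\}$ and star-refine $\{O_x\}$. Composing $F_j$ with the refinement map defines $F_{j+1}$ on the $j$-skeleton. The sets of a $(j+1)$-simplex all lie in one $O_x$. So the refinement map sends its boundary into $K_x$, and $F_{j+1}$ extends over the simplex within $C_x$. This completes the induction.

Finally, refine $\mathcal V_D$ to a locally finite cover whose nerve has dimension at most $D$. Map $\mathcal X$ to this nerve by a partition of unity, and compose with the refinement map and $F_D$.
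\end{proof}

\begin{proof}[Proof of part ii) for general $d$]
Put $\delta=\min_ih_i$ and $q=d(k-1)+1$.

\emph{A continuous multiset of knots.} Let $Y$ be $(\R^d)^k$ modulo permutations. For $\epsilon>0$ let $G^\epsilon(\X)\subseteq Y$ consist of the multisets that have a point at distance less than $\epsilon$ from each $\bm\psi_j$ with $u_j=1$. This set is nonempty by Lemma~\ref{lem:knots} ii).

It can be contracted within $G^{5\epsilon}(\X)$, as follows. Take a maximal subset $\{\bm a_1,\dots,\bm a_l\}$ of these knots with mutual distances at least $4\epsilon$. Deform $\R^d$ radially inside the disjoint balls of radius $2\epsilon$ about the $\bm a_j$, so that the balls of radius $\epsilon$ collapse to their centres. Each multiset now consists of $\bm a_1,\dots,\bm a_l$ and a remainder of $k-l$ points, which depends continuously on it. Scale the remainder to the origin. Throughout, there is a point at distance less than $\epsilon$ from each $\bm a_j$.

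For a continuous function $\epsilon(\X)>0$, the sets $G^{\epsilon(\X)}(\X)$ are the fibres of an open set. This holds because the $\bm\psi_j$ are continuous and $u_j>1$ is an open condition. Apply Lemma~\ref{lem:select} with $D=dn$ and $\epsilon=5^{j-D}\delta$, $j=0,\dots,D$. Together with Lemma~\ref{lem:knots} iii), this gives a continuous multiset $\{\z_1,\dots,\z_k\}$ with
\begin{align}\label{multiset}
\min_a\|\x_i-\z_a\|\leq155kh_i,\qquad i=1,\dots,n.
\end{align}

\emph{Coding the knots with few parameters.} We replace the last coordinate of a knot by a smoothed rank. This is suggested by the cell decomposition of \citet{fox}. Write $\z_a/\delta=(\bm v_a,t_a)\in\R^{d-1}\times\R$, let $\overline{\bm v}$ be the mean of the $\bm v_a$, and let $[t]=\max\{-1,\min\{1,t\}\}$. Define the codes
\begin{align*}
\bm c_a=\Big(\bm v_a-\overline{\bm v},\ \sum_{b=1}^k(1-\|\bm v_a-\bm v_b\|_\infty)_+\,[t_a-t_b]\Big)\in\R^d .
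\end{align*}
If $\bm v_a=\bm v_{a'}$ and $t_a>t_{a'}$, then each summand for $a$ is at least the one for $a'$, and strictly larger for $b=a'$. Hence distinct knots have distinct codes.

Join $a$ and $b$ if $\|\z_a-\z_b\|_\infty\leq\delta$, and call the components \emph{groups}. For $a$ and $b$ in different groups, either the summand vanishes or $[t_a-t_b]=\pm1$. Fix the partition into $l$ groups and these signs, for which there are finitely many choices. The codes are then semialgebraic functions of the centred $\bm v_a$ and of the differences of the $t_a$ within groups. These are $(d-1)(k-1)+(k-l)$ real parameters.

Let $\mathcal Q$ be the space of polynomials of degree below $k$ on $\R^d$. Consider the functionals
\begin{align*}
g\mapsto\sum_{\text{groups }I}\mu_I\sum_{a\in I}g(\bm c_a),\qquad\bm\mu\in\R^l,
\end{align*}
on $\mathcal Q$, for all possible knots. They are nonzero for $\bm\mu\neq\bm0$, because $\mathcal Q$ interpolates at any $k$ points and different groups share no code. They form a semialgebraic cone of dimension at most $(d-1)(k-1)+k=q$, so those of norm one form a set of dimension at most $q-1$. The $q$-tuples annihilated by one such functional have codimension $q$ in $\mathcal Q^q$. Thus a generic $\bm g=(g_1,\dots,g_q)^t\in\mathcal Q^q$ is annihilated by none of them. Fix such a $\bm g$. Then, for all knots,
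\begin{align}\label{independent}
\text{the vectors }\sum_{a\in I}\bm g(\bm c_a)\in\R^q,\text{ one for each group $I$, are linearly independent.}
\end{align}

\emph{The basis.} Let $\bm W_0$ be the $n\times k$ matrix with entries proportional to $(200kh_i-\|\x_i-\z_a\|)_+$ and row sums one. It is well defined by~\eqref{multiset}. For $s\in(1,2)$ let $\bm P_s$ be the $k\times k$ matrix that averages over the components of the graph with edges $\|\z_a-\z_b\|_\infty<s\delta$. Put
\begin{align*}
\bm W=(w_{ia})=\bm W_0\int_1^2\bm P_s\,ds,\qquad\B(\X)=\bm W\,(\bm g(\bm c_1),\dots,\bm g(\bm c_k))^t .
\end{align*}
By O2) this expression is continuous in $\X$ and the knots. It does not depend on the numbering of the knots, so $\B$ is a continuous basis of size $q$.

Each row of $\bm W$ is a probability vector that is constant on groups. Moreover $w_{ia}>0$ implies $\|\x_i-\z_a\|\leq(200+2\sqrt d)kh_i$. Given $f$, use~\eqref{independent} to choose $\bm b\in\R^q$ with $\sum_{a\in I}\bm g(\bm c_a)^t\bm b=\sum_{a\in I}f(\z_a)$ for every group $I$. Then the $i$-th entry of $\B(\X)\bm b$ equals $\sum_aw_{ia}f(\z_a)$. As for $d=2$, Lemma~\ref{lem:basic} and Lemma~\ref{lem:knots} iv) give the stated bound.
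\end{proof}

\end{document}
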